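\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{times}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cum}{cum}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\ave}{ave}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Bartlett Correctability and Second-Order Adjustment\\ of Empirical Likelihood for Time Series Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Empirical likelihood based on Whittle's method treats periodogram ordinates as independent observations, and it has been reported to inherit the Bartlett correctability of the independent case. We show that in general it does not. We prove an explicit expansion of its coverage probability, with remainder $O(T^{-2})$, for non-Gaussian linear processes of length $T$ with any number of parameters. The profile statistic of Monti and of Nordman and Lahiri is never Bartlett correctable, even for Gaussian series. In \textsc{arma} models, the statistic built from centered ordinates is correctable if and only if the noise has zero skewness and zero excess kurtosis. We then construct an adjusted empirical likelihood whose coverage error is $O(T^{-2})$ without knowledge of the noise distribution. For Gaussian long-memory series we obtain the error $T^{-2}$ up to logarithms, in place of the known $T^{-1}\ln^3T$.
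\end{abstract}

\section{Introduction}
\noindent For independent observations, the empirical likelihood (EL) of Owen (1988) is Bartlett correctable: one rescaling of the statistic reduces the coverage error from order $n^{-1}$ to order $n^{-2}$ at every confidence level (DiCiccio et al., 1991). Chen et al. (2008) introduced the adjusted empirical likelihood (AEL), in which a pseudo-observation keeps the statistic finite. Liu and Chen (2010) found the level of adjustment that reproduces the Bartlett correction. Monti (1997) applied EL to the periodogram through Whittle's estimating function, and Nordman and Lahiri (2006) gave the first-order theory under short and long memory. Piyadi Gamage et al. (2016) combined Monti's method with the AEL. They compared it by simulation with Bartlett-corrected EL under normal and $\chi^2_5$ noise, and all the methods often undercovered substantially. This raises two questions. Does the Bartlett correction work for these statistics, and how should the adjustment be chosen?

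The published answers to the first question are positive. Chan and Liu (2010) treated short-memory series. For Gaussian long-memory series, Chan et al. (2014) reduced the error from $T^{-1}\ln^6T$ to $T^{-1}\ln^3T$. Chen et al. (2016, 2020) report correctability, with error $O(T^{-2})$, for non-Gaussian noise of known and of unknown variance. However, the ordinates of a non-Gaussian series are dependent at frequencies whose signed sum is zero. In a related problem, Dahlhaus and Janas (1996) assumed zero skewness to obtain second-order accuracy of the periodogram bootstrap.

In this paper we answer both questions by computing the entire $T^{-1}$ term of the coverage probability. The result shows that the reported non-Gaussian correctability cannot hold for any of the three standard statistics in (2.1) below. (We compare with the stated conclusions of that work and do not examine its proofs.) The main technical difficulty is that EL involves powers of all the ordinates. Their sums are not covered by the Edgeworth expansions for linear functionals of the periodogram (Janas, 1994) or for finitely many ordinates (Fa\"y, 2008). We obtain the required expansion by bounding cumulants through a count of flows on graphs.

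Section 2 defines the statistics, and Section 3 states the expansion. Section 4 characterizes Bartlett correctability. Section 5 specializes to \textsc{arma} models and gives the corrected confidence regions. Section 6 discusses the scope of the results. The longer proofs are in Appendices A--C.

\section{Adjusted Empirical Likelihood Based on the Periodogram}
\noindent We observe $Z_1,\dots,Z_T$ from
$$Z_t=EZ_t+\sigma\sum_{s\ge0}b_s\eps_{t-s},\qquad b_0=1,$$
where the mean is an unknown constant and the $\eps_t$ are independent and identically distributed with mean 0 and variance 1. Put $\gamma=E\eps_t^3$ and $\kappa=E\eps_t^4-3$. The $b_s$ depend on $\beta\in\mathbb R^k$. Let $b(\omega)=\sum b_se^{-is\omega}$, $g^1=|b|^2/(2\pi)$ and
$$w(\omega)=\frac{\partial\ln g^1(\omega)}{\partial\beta}=2\sum_{h\ge1}c_h\cos h\omega .$$
We assume that $w$ has no constant term, as is the case in invertible models, that $\sum c_hc_h'$ is nonsingular, and that one of the following holds at the true $\beta$.
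\begin{itemize}
\item[(S)] $\sum s|b_s|<\infty$, $b$ has no zero, and $\sum h|c_h|<\infty$. The law of $\eps_t$ has all moments and dominates a positive multiple of Lebesgue measure on some interval.
\item[(L)] The $\eps_t$ are Gaussian, $b(\omega)=(1-e^{-i\omega})^{-d}b^*(\omega)$ with $|d|<1/2$, and $w(\omega)=w^\circ\ln|1-e^{i\omega}|+w^*(\omega)$. Here $w^\circ$ is a constant vector, and $b^*,w^*$ are as in (S).
\end{itemize}
These conditions cover identifiable causal and invertible \textsc{arma} models and Gaussian \textsc{arfima} models.

Let $\omega_j=2\pi j/T$, $n=\lfloor(T-1)/2\rfloor$ and
$$J_j=\frac1{\sqrt T\,b(\omega_j)}\sum_{t=1}^TZ_te^{-it\omega_j}\qquad(j\not\equiv0 \bmod T).$$
Then $y_j=|J_j|^2$ is the periodogram ordinate divided by $g^1(\omega_j)$. A bar denotes an average over $1\le j\le n$. The weights $w_j$ may be either the values $w(\omega_j)$ or these values minus their average. We consider three estimating functions:
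\begin{equation}
\text{I: }\ \psi_j=w_jy_j,\qquad \text{II: }\ \psi_j=w_j(y_j-\sigma^2),\qquad \text{III: }\ \psi_j=w_j(y_j-\bar y).\tag{2.1}
\end{equation}
Version I is Monti's profile function, used in Section 5 of Piyadi Gamage et al. (2016). Versions II and III are Whittle's score with known and with estimated variance. We do not include $\sigma^2$ in $\beta$, since the chi-square limit would then fail for $\kappa\neq0$ (Nordman and Lahiri, 2006).

As in Liu and Chen (2010), we allow two pseudo-observations $\psi_{n+i}=-a_i\bar\psi$, $i=1,2$, and write $a=a_1+a_2$. The AEL statistic, in its dual form, is
\begin{equation}
W^*(\beta)=\frac2\tau\sup_\lambda\sum_{j=1}^{n+2}\ln(1+\tau\lambda'\psi_j),\tag{2.2}
\end{equation}
where $\lambda$ must make all arguments positive. Here $\tau=1$ in Versions II and III. In Version I, $\tau=1/2$, which is the scaling that gives a chi-square limit (Nordman and Lahiri, 2006). The choice $a_1=a_2=0$ gives the EL statistic $W$, and $a_1=\max(1,\frac12\ln n)$, $a_2=0$ gives the conventional AEL.

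The proofs of Theorems 1 and 2 do not use the fact that $w$ is a derivative of $\ln g^1$. With $w=Gg^1$, Version I therefore also covers the statistic of Nordman and Lahiri for any smooth even estimating function $G$ with $\int Gg^1=0$, such as those for autocorrelations.

\section{Coverage Error for Time Series Models}
\noindent Write $\av f=(2\pi)^{-1}\int_0^\pi f(\omega)\,d\omega$. Since (2.2) is invariant under nonsingular linear maps of the $\psi_j$, we standardize so that $\sigma=1$ and $\av{ww'}=\sum c_hc_h'=I$. For arrays of the same size, $A\cdot A^*$ is the sum of entrywise products and $|A|^2=A\cdot A$. For a symmetric three-way array, $\tr A$ is the vector with entries $\sum_iA_{iij}$. Define
\begin{gather*}
M=\av{w^{\otimes3}},\qquad Q=\av{|w|^4},\qquad N=\sum_{h\ge1}c_h^{\otimes3},\qquad N_4=\sum_{h\ge1}|c_h|^4,\\
\Xi=2\sum_{h\ge1}\av{(c_h'w)^2\cos h\omega},\qquad
D=\begin{cases}\gamma^2N-M&\text{in Version I},\\ \gamma^2N&\text{in Versions II and III}.\end{cases}
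\end{gather*}
The bias and correlation of the ordinates enter through
$$\mu=E\sum_{j\le n}\psi_j,\qquad \Lambda=E\Big|\sum_{j\le n}\psi_j\Big|^2-\tau\sum_{j\le n}E|\psi_j|^2 .$$
For Version III we use the $\mu$ and $\Lambda$ of Version II. Both quantities are bounded under (S), and bounded by a power of $\ln T$ under (L). They are computable from $\beta$ and $\kappa$: if $J_j=\sum_su_{js}\eps_s$, then $Ey_j=\sum_s|u_{js}|^2$ and
\begin{equation}
\cov(y_j,y_l)=\Big|\sum_su_{js}\overline{u_{ls}}\Big|^2+\Big|\sum_su_{js}u_{ls}\Big|^2+\kappa\sum_s|u_{js}u_{ls}|^2.\tag{3.1}
\end{equation}
Let $G_k$ be the $\chi^2_k$ distribution function.

\begin{theorem}
Assume (S), and let $a_1,a_2$ be nonrandom and bounded. At the true $\beta$, uniformly for $x$ in compact subsets of $(0,\infty)$,
\begin{equation}
P(W^*\le x)=G_k(x)+\frac{4a-B(x)}T\,xG_k'(x)+O(T^{-2}),\tag{3.2}
\end{equation}
where
\begin{gather*}
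B(x)=B_1+B_2(x-k-2)+B_3\{x^2-2(k+4)x+(k+2)(k+4)\},\\
B_3=\frac{3|\tr D|^2+2|D|^2}{12k(k+2)(k+4)} .
\end{gather*}
In Version I,
\begin{align*}
kB_1&=\Lambda-\mu\cdot\tr M+\tfrac72Q-\tfrac32|M|^2+\tfrac14|\tr M|^2+\gamma^2(M\cdot N-2\Xi),\\
k(k+2)B_2&=\tfrac14(\kappa^2N_4+3Q)+(\mu-\tfrac12\tr M)\cdot\tr D .
\end{align*}
In Version II,
\begin{align*}
kB_1&=\Lambda+\tfrac92Q-\tfrac43|M|^2+\gamma^2(\tfrac43M\cdot N-2\Xi),\\
k(k+2)B_2&=\tfrac14\kappa^2N_4+\mu\cdot\tr D+\tfrac23M\cdot D .
\end{align*}
Version III has the coefficients of Version II, with $2+\kappa$ added to $B_1$.

Under (S) or (L), with $|a_1|+|a_2|$ bounded by a power of $\ln T$, the same expansion holds with remainder $O(T^{-2}\ln^CT)$ for some $C$.
\end{theorem}

\noindent Appendix C contains the proof. One consequence is that, under (S), the conventional AEL has coverage error asymptotic to $2xG_k'(x)T^{-1}\ln T$. It can offset undercoverage in short series, but its error is of larger order than that of the unadjusted EL.

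\section{Bartlett Correctability}
\noindent We call $W$ \emph{Bartlett correctable} if there are constants $t_T>0$ such that $P(W\le t_Tx)=G_k(x)+o(T^{-1})$ for every $x>0$. The constants may depend on $\beta$ and on the law of the noise.

\begin{theorem}
Assume (S) or (L).
\begin{itemize}
\item[(i)] Version I is never Bartlett correctable.
\item[(ii)] Versions II and III are Bartlett correctable if and only if $\kappa=0$ and $\gamma N=0$. In that case $t_T=1+B_1/T$ gives error $O(T^{-2})$ under (S) and $O(T^{-2}\ln^CT)$ under (L).
\item[(iii)] Suppose that $W$ is not Bartlett correctable. For any constants $t_T$, any levels $a_1,a_2$ allowed in Theorem 1, and any distinct $x_1,x_2,x_3>0$,
$$\liminf_{T\to\infty}\ T\max_i|P(W^*\le t_Tx_i)-G_k(x_i)|>0 .$$
\end{itemize}
\end{theorem}

\begin{proof}
Suppose that the three errors in (iii) are $o(T^{-1})$ along a subsequence. By (3.2), first $t_T\to1$, then $t_T-1=O(T^{-1}\ln^CT)$, and then $T(t_T-1)+4a-B(x_i)\to0$ for each $i$. Divided differences give $B_3=0$ and $B_2\to0$. Now $B_3=0$ means $D=0$. In that case $4k(k+2)B_2$ is the constant $\kappa^2N_4+3Q$ in Version I, and $\kappa^2N_4$ in the other versions. Since $Q$ and $N_4$ are positive, Version I is impossible, and the others require $\kappa=0$ and $\gamma N=0$. Conversely, these conditions give $B(x)\equiv B_1$, and (3.2) yields the stated errors.
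\end{proof}

\section{Confidence Regions for the Parameters of \textsc{arma} Models}
\noindent For the \textsc{arma}$(p,q)$ model, with polynomials $\phi$ and $\theta$ and $k=p+q$, the criterion does not depend on the parameter.

\begin{corollary}
In an \textsc{arma}$(p,q)$ model satisfying (S), Versions II and III are Bartlett correctable if and only if $\gamma=\kappa=0$.
\end{corollary}

\begin{proof}
We must show that $N\ne0$. For $t\in\mathbb R^k$, the sequence $\alpha_h=t'c_h$ has generating function $zP(z)/\{\phi(z)\theta(z)\}$ with $\deg P<k$. Since $\sum c_hc_h'$ is nonsingular, every such $P$ occurs. The shifted sequence $(\alpha_2,\alpha_3,\dots)$ has the same form, with $\{P-P(0)\phi\theta\}/z$ in place of $P$. If $N=0$, the cubes of both sequences sum to zero, so $\alpha_1=0$. This fails for $P=1$.
\end{proof}

\noindent By Theorem 2(iii), an adjustment that does not depend on the confidence level cannot replace the missing correction. We therefore let it depend on the level, in the spirit of the polynomial corrections of Cordeiro and Ferrari (1991). At each candidate $\beta$, form the residuals
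$$\hat\eps_t=T^{-1/2}\sum_{j=1}^{T-1}J_je^{it\omega_j},\qquad t=1,\dots,T .$$
Let $\hat B(x)$ be $B(x)$ with $\gamma,\kappa$ replaced by the sample skewness and sample excess kurtosis of the $\hat\eps_t$. For $x=\chi^2_{k,1-\alpha}$, take
\begin{equation}
a_1=1,\qquad a_2=\tfrac14\hat B(x)-1.\tag{5.1}
\end{equation}
Because $a_1>0$, the statistic is always finite. The next result holds for every model of Section 2.

\begin{theorem}
Under (S), in each of the three versions, the region $\{\beta:W^*(\beta)\le\chi^2_{k,1-\alpha}\}$ with levels (5.1) has coverage probability $1-\alpha+O(T^{-2})$. Under (L), with $\gamma=\kappa=0$ in place of the estimates, it has coverage probability $1-\alpha+O(T^{-2}\ln^CT)$.
\end{theorem}

\noindent This is also proved in Appendix C.

\subsection{Example: \textsc{ar}(1) model}
At $\phi=0$ we have $w=2\cos\omega$, $M=\Xi=0$, $Q=3$ and $N=N_4=1$. In Version III, $\mu=0$ and $\Lambda=-\kappa+O(T^{-1})$. Up to $O(T^{-1})$,
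$$B(x)=\frac{31}2+\frac{\kappa^2}{12}(x-3)+\frac{\gamma^4}{36}(x^2-10x+15).$$
Centered $\chi^2_5$ noise has $\gamma^2=8/5$ and $\kappa=12/5$, so $B$ is not constant. The cause is easy to see here. The score is essentially $T^{-1/2}\sum\eps_t\eps_{t-1}$, with third cumulant $\gamma^2T^{-1/2}$. EL removes only the skewness visible in the individual $\psi_j$, which is proportional to $M$ and vanishes.

\subsection{Example: \textsc{ma}(1) model}
Take $Z_t=\eps_t-\theta\eps_{t-1}$ with Gaussian noise, and use Version II. Independent ordinates would give the Bartlett factor
$$\tfrac92Q-\tfrac43M^2=\frac{27+39\theta^2}{2(1-\theta^2)} .$$
The true factor also contains $\Lambda$. Apart from centering and exponentially small terms, $\hat\eps_t=\eps_t+\theta^t(\eps_T-\eps_0)$. Inserting this in (3.1) and summing geometric series gives
$$\Lambda\to\frac{2\theta^2(1+4\theta^2+\theta^4)}{(1-\theta^2)^3}.$$
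Thus, for $\theta\neq0$, the factor for independent ordinates leaves an error of exact order $T^{-1}$. At $\theta=0.9$ that factor is about 154, while the omitted term is about 1156. This agrees qualitatively with the collapse of coverage at large $\theta$ in Table 1 of Piyadi Gamage et al. (2016).

\section{Discussion}
\noindent EL for independent data is Bartlett correctable because $\prod(1+\lambda'\psi_j)$ has mean one and so obeys the Bartlett identities (Mykland, 1995). In the frequency domain, the third and fourth identities fail by the quantities $D$ and $D_4$ in (C.5). The failure has two sources: uncentered ordinates, and non-Gaussian dependence among three or four frequencies. Both can be computed from $\beta$ and two moments of the noise, which makes Theorem 3 possible.

The results are asymptotic at a fixed parameter value. They do not guarantee accuracy for very short series near the boundary of the parameter space, and we have not studied finite-sample performance. Non-Gaussian long memory and regions for subvectors of $\beta$ are not treated.

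\appendix
\section*{Appendix A}
\noindent\textit{Cumulants of powers of the periodogram.}

\medskip\noindent Throughout, $\delta=T^{-1/2}$ and $\eta>0$ is small and fixed. The constant $C$ does not depend on $T$, $\eta$ or the order of a cumulant. In the cases covered by the last sentence of Theorem 1, $O(\cdot)$ may hide a power of $\ln T$. \emph{Negligible} means $O(T^{-l})$ for every $l$.

We use the product formula for cumulants (Brillinger, 1981, Theorem 2.3.2). Write the factors of each of several products in a row. The joint cumulant of the products is the sum, over partitions of the factors that connect all rows, of the product of the cumulants of the blocks.

A \emph{basic sum} is either $\sum_{j\le n}f_jy_j^m$, with nonrandom $f_j=O(1)$ and $1\le m\le6$, or, under (S) only,
$$\sum_t\hat\eps_t^{\,m}=T^{1-m/2}\sum_{j_1+\dots+j_m\equiv0,\ j_i\not\equiv0}J_{j_1}\cdots J_{j_m},\qquad m=2,3,4 .$$
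Congruences are modulo $T$. Put $J_j^0=\delta\sum_{t=1}^T\eps_te^{-it\omega_j}$.

\begin{lemma}
(i) $\sum_{j=1}^{T-1}E|J_j-J^0_j|^2=O(1)$.

\noindent(ii) For fixed $r$, a joint cumulant of $r$ basic sums is $O(T)$. It changes by $O(1)$ when each $J_j$ is replaced by $J_j^0$.

\noindent(iii) For large $T$ and all $r$, such a cumulant is at most $(rT^\eta)^{Cr}T$ in modulus under (L). The same holds under (S) if the $\eps_s$ are replaced by independent identically distributed centered variables bounded by $2T^\eta$.
\end{lemma}

\begin{proof}[Proof under (S)]
The coefficient of $\eps_s$ in $\sqrt T(J_j-J_j^0)$ is bounded by $C\sum_{u>T-s}|b_u|$ for $1\le s\le T$, and by $C\sum_{u>-s}|b_u|$ for $s\le0$. These bounds have a bounded sum over $s$. This gives (i), and also
$$\cum(J_{j_1},\dots,J_{j_q})=\cum_q(\eps_1)\,T^{-q/2}\{T\,1(j_1+\dots+j_q\equiv0)+\rho\},\qquad|\rho|\le C^q .$$
Apply the product formula and fix a partition. For each block choose one of the two terms in braces. Call the block \emph{closed} if the first is chosen, and \emph{open} otherwise.

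Build a directed graph whose vertices are the blocks, together with one closed vertex for each residual sum. Each factor $y_j=J_jJ_{-j}$ gives an edge labelled $j$ from the block of $J_{-j}$ to that of $J_j$. Each factor $J_j$ of a residual sum gives an edge labelled $j$ from the vertex of that sum to the block of $J_j$. All labels are nonzero, and at each closed vertex inflow equals outflow modulo $T$. A component with $e$ edges and $v$ closed vertices carries the weight $T^{v-e}$.

We count the labellings of a component. If it has an open vertex, take a spanning forest rooted at the open vertices. The labels off the forest determine the rest, so there are at most $T^{e-v}$ labellings. If all vertices are closed, a spanning tree gives at most $T^{e-v+1}$. Prescribing a nonzero label on one edge reduces this to at most $T^{e-v}$. Indeed, a bridge must have label zero, and any other edge can be left out of the spanning tree.

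The partition connects all rows. Starting from any component, we can therefore order the components so that each later one shares a periodogram row with an earlier one. All edges of such a row have the same label, so each later component has a prescribed label. The weighted count is thus at most $T$. If some block is open, we start from its component and obtain at most 1. The terms with all blocks closed give the cumulant for the $J^0_j$, which proves (ii). For (iii), there are at most $(Cr)^{Cr}$ partitions and choices, and $|\cum_q(\eps_1)|\le(qT^\eta)^{Cq}$.
\end{proof}

\begin{proof}[Proof under (L)]
Let $F_T$ be the Fej\'er kernel and $\rho_j(\omega)=|b(\omega)/b(\omega_j)-1|$ for $1\le j\le T/2$. Within circular distance $\omega_j/2$ of $\omega_j$, we have $\rho_j\le C|\omega-\omega_j|/\omega_j$. Elsewhere in $[-\pi,\pi]$, $\rho_j+\rho_j^2\le C(1+|\omega/\omega_j|^{-2d})$ and $F_T(\omega-\omega_j)\le CT^{-1}(|\omega|+\omega_j)^{-2}$. Hence
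$$\int(2\rho_j+\rho_j^2)F_T(\omega-\omega_j)\,d\omega\le Cj^{-1}\ln T .$$
By the spectral representation, this integral bounds $E|J_j-J_j^0|^2$ and $|Ey_j-1|$. By the Cauchy--Schwarz inequality and the evenness of $|b|$, it also bounds $|EJ_j^2|$. This gives (i). Write $EJ_jJ_l=1(j+l\equiv0)+e_{jl}$, and put $\Omega_{jl}=\sum_{\pm,\pm}|e_{\pm j,\pm l}|$ for $1\le j,l\le n$. Then $\tr\Omega=O(1)$. The $J^0_j$ are orthonormal, so (i) also bounds the Hilbert--Schmidt norm: $|\Omega|=O(1)$.

Only pair partitions occur. Regard the rows as vertices and the pairs as edges, and choose the indicator or $e_{jl}$ on each edge. Choosing only indicators gives the value for the $J_j^0$, with one free frequency. Otherwise contract the indicator edges. This leaves a connected graph with even degrees and $q\ge1$ edges. Following an Euler circuit bounds the sum over frequencies, apart from the weights $f_j$, by $\tr\Omega^q\le(\tr\Omega+|\Omega|)^q$. This proves (ii) and (iii).
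\end{proof}

Let $H_1=y-1$, $H_2=y^2-4y+2$ and $H_3=y^3-9y^2+18y-6$ be the monic Laguerre polynomials. Put $S_m(f)=\sum_{j\le n}f(\omega_j)H_m(y_j)$ and $\hat f_r=2\av{f\cos r\omega}$. By Lemma 1, changing the weights by $O(T^{-1})$ changes cumulants by $O(1)$. The next lemma therefore applies to both choices of $w_j$.

\begin{lemma}
Let $f,g,h$ be polynomials in the coordinates of $w$. Up to $O(1)$, $ES_m(f)=0$ and
$$\cov\{S_m(f),S_{m'}(g)\}=T\{(m!)^2\av{fg}1(m=m')+\kappa\av f\av g1(m=m'=1)\}.$$
If $\av f=\av g=0$, then up to $O(1)$,
\begin{align*}
\cum\{S_1(f),S_1(g),S_1(h)\}&=T\Big\{2\av{fgh}+2\kappa\av{fg}\av h+\gamma^2\sum_{r\ge1}\hat f_r\hat g_r\hat h_r\Big\},\\
\cum\{S_1(f),S_1(g),S_2(h)\}&=4T\av{fgh},\\
\cum_4\{S_1(f)\}&=T\Big\{6\av{f^4}+12\kappa\av{f^2}^2+12\gamma^2\sum_{r\ge1}\hat f_r^2\widehat{(f^2)}_r+\kappa^2\sum_{r\ge1}\hat f_r^4\Big\}.
\end{align*}
\end{lemma}

\begin{proof}
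We may take $J_j=J_j^0$, and we use $\sum_{j\le n}f(\omega_j)=T\av f+O(1)$. Pair partitions give the values for independent standard exponential $y_j$, which are the terms free of $\gamma$ and $\kappa$. This settles (L). Under (S), inclusion--exclusion shows that using $H_m$ in place of $y^m$ deletes the partitions with a block $\{J_j,J_{-j}\}$ inside one row. A block of size $q$ has weight of order $T^{1-q/2}$. At a single frequency, the non-Gaussian contributions are therefore $O(T^{-1})$.

For a covariance at distinct frequencies, no pair block is possible. Weight $T^{-1}$ arises from a single block of size four, which gives the $\kappa$ term. It also arises from two blocks of size three, but only for $O(T)$ pairs of frequencies. All other weights are $O(T^{-2})$.

For the higher cumulants, use the graphs of Lemma 1. A bridge contributes zero. A loop with weight $f$ or $g$ has a free label and contributes $O(1)$, since $\av f=\av g=0$. With three $S_1$ rows there remain the triangle, a double edge with a loop $h$, and the triple edge. The second graph arises from two partitions and gives $2\kappa T\av{fg}\av h$. The third gives, up to $O(1)$,
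$$\frac{\gamma^2}{2T}\sum_{j_1+j_2+j_3\equiv0}f(\omega_{j_1})g(\omega_{j_2})h(\omega_{j_3})=\gamma^2T\sum_{r\ge1}\hat f_r\hat g_r\hat h_r+O(1).$$
With four $S_1$ rows there remain four graphs, which give the four stated terms in order. The first is the cycle. The second consists of two double edges at a common vertex, and arises from $3\cdot2\cdot2$ partitions. The third is a triangle with a doubled edge. Its pair block can be chosen in $6\cdot2$ ways, and then it reduces to the triple edge for $(f,f,f^2)$. The last is the quadruple edge, which is evaluated like the triple edge.

Finally, with the row $S_2(h)$ there are two $h$-edges with equal labels, and we may assume that $f$ and $g$ are not loops. If there are two components, each must be a double edge. If there is one, the equality of labels costs a factor $T^{-1}$ unless removing both $h$-edges disconnects the graph. In that case neither side can be a bare vertex, because this would be a deleted block. Each side thus holds one of $f,g$, and the graph is a cycle. In both cases the partition consists of pairs.
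\end{proof}

\section*{Appendix B}
\noindent\textit{Validity of the Edgeworth expansion.}

\medskip\noindent Let $U$ be the vector of the variables $\delta(S-ES)$, as $S$ runs through a fixed finite list of basic sums. We assume that it includes $X=\delta\sum_{j\le n}w_j(y_j-Ey_j)$. By Lemmas 1 and 2, the cumulants of $U$ of order $r$ are $O(\delta^{r-2})$, and $\cov X=I+O(\delta^2)$. Every moment of $U$, $J_j$ and $\hat\eps_t$ is $O(1)$. Hence the event
$$\mathcal E=\{|U|+\max_j|J_j|+\max_t|\hat\eps_t|\le T^\eta\}$$
fails with negligible probability. Call $R$ \emph{regular} if it is a finite sum
\begin{equation}
R=X+\sum_{p,e\ge0,\ p+2e\ge2}\delta^{p-1+2e}P_{p,e}(U),\tag{B.1}
\end{equation}
where $P_{p,e}$ is an $\mathbb R^k$-valued homogeneous polynomial of degree $p$ with $O(1)$ coefficients. Let $\ave$ denote the average over unit vectors $t$.

\begin{lemma}
Let $R$ be regular. Suppose that $ER=\delta\nu+O(\delta^3)$, $E|R|^2=k+\delta^2kB_1+O(\delta^4)$ and, for unit $t$,
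$$\cum_3(t'R)=\delta C_3(t)+O(\delta^3),\qquad\cum_4(t'R)=\delta^2C_4(t)+O(\delta^4).$$
Define $B(x)$ as in Theorem 1, using
$$B_2=\ave\{C_4(t)/12+(\nu't)C_3(t)/3\},\qquad B_3=\ave\{C_3(t)^2\}/36 .$$
Then $P(|R|^2\le x)=G_k(x)-\delta^2B(x)xG_k'(x)+O(\delta^4)$, uniformly on compact subsets of $(0,\infty)$.
\end{lemma}

\begin{proof}
\emph{Step 1: orders of cumulants.} The counting here follows James and Mayne (1962). Take $r\ge2$ nonconstant terms of (B.1), of types $(p_i,e_i)$, where $X$ has type $(1,0)$. A connecting partition has $v\le\sum p_i-r+1$ blocks. Its contribution has order $\delta$ to the power
\begin{equation}
r-2+2\Big(\sum p_i-r+1-v\Big)+2\sum e_i.\tag{B.2}
\end{equation}
Thus $\cum_r(R)=O(\delta^{r-2})$. Up to $O(\delta^r)$, only the terms with all $e_i=0$ and $v=\sum p_i-r+1$ matter. We call these \emph{trees}. Since $EU=0$, blocks of size one do not contribute. It follows that $\cov R=I+O(\delta^2)$. Also $ER=O(\delta)$.

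\emph{Step 2: the function $\varphi(t)=Ee^{it'R}$ for $|t|\le T^\eta$.} We use the cumulant method of Saulis and Statulevi\v cius (1991). Under (S), truncate each $\eps_s$ at $T^\eta$ and recenter it. By the Marcinkiewicz--Zygmund inequality, each $J_j$, and hence $R$, changes negligibly in every fixed moment norm. So do $\varphi(t)$ and the first twelve cumulants. Under (L), no truncation is needed. For unit $u$, Lemma 1(iii) and (B.2) now give $|\cum_r(u'R)|\le(rT^\eta)^{Cr}\delta^{r-2}$ for all $r\ge2$.

Let $r_0$ be an even integer within 2 of $T^{3\eta}$, and put $K(z)=\sum_{r\le r_0}\cum_r(u'R)z^r/r!$. Take $\eta$ small and $|z|\le2T^\eta$. The terms with $r\ge13$ total at most $T\sum_{r\ge13}T^{-r/4}=O(\delta^4)$, and those with $3\le r\le12$ are $o(1)$. Hence $|K(z)|\le CT^{2\eta}$. By Cauchy's inequality, the $r$th Taylor coefficient of $e^K$ is at most $\exp(CT^{2\eta})(2T^\eta)^{-r}$. For $r\le r_0$, this coefficient equals $E(u'R)^r/r!$. Taylor's formula to order $r_0$, with $t=|t|u$, shows that
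$$|\varphi(t)-e^{K(i|t|)}|\le3\exp(CT^{2\eta})2^{-r_0},$$
which is negligible. On taking real parts, the odd cumulants occur only inside a cosine. So, up to a negligible term,
\begin{equation}
\operatorname{Re}\varphi(t)=e^{-|t|^2/2}\big\{1+q_2(it)+q_4(it)+q_6(it)+O\big(\delta^4(1+|t|)^C\big)\big\},\tag{B.3}
\end{equation}
where $q_2(t)=\{E(t'R)^2-t't\}/2$, $q_4=\delta^2\{C_4/24+(\nu't)C_3/6\}$ and $q_6=\delta^2C_3^2/72$.

\emph{Step 3: $\varphi(t)$ is negligible, uniformly for $|t|\ge T^\eta$.} We return to the untruncated noise and put $u=t/|t|$. Write $u'X=\delta\eps'\mathcal A\eps+\text{constant}$, with $\mathcal A$ symmetric. By Lemma 1(i), $\mathcal A$ has operator norm $O(1)$, and it is within $O(1)$ in Hilbert--Schmidt norm of the corresponding matrix for the $J_j^0$. That $T\times T$ matrix has squared Hilbert--Schmidt norm $T/2+O(1)$ and diagonal entries $O(T^{-1})$. Hence $\sum_{1\le s\ne s'\le T}\mathcal A_{ss'}^2\ge cT$. Here and below, $c$ is a positive constant.

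We split off a smooth part of the noise, as in Bally and Caramellino (2016). For $1\le s\le T$, write $\eps_s=\zeta_s+\chi_sV_s$, independently over $s$. The $\chi_s$ are Bernoulli with a small fixed mean. The variable $\zeta_s$ is constant given $\chi_s=1$ and nondegenerate given $\chi_s=0$. The $V_s$ are independent of $(\chi,\zeta)$ and have density $f^2$, where $f$ is smooth, even and compactly supported. For $s\le0$, set $\chi_s=0$ and $\zeta_s=\eps_s$. Let $\Pi=\operatorname{diag}(\chi_s)$ and $v=\delta\Pi\mathcal A\zeta$. All moments of $|v|$ are $O(1)$. The derivative of $u'X$ in the direction $v$ is
$$\Delta=2\delta^2|\Pi\mathcal A\zeta|^2+2\delta v'\mathcal A\Pi V .$$
The second term is $O(\delta)$ in every moment norm. Given $\chi$, the mean of $|\Pi\mathcal A\zeta|^2$ is at least $c\sum\chi_s(1-\chi_{s'})\mathcal A_{ss'}^2$, and the expectation of this sum is at least $cT$. Each $\chi_s$ changes the sum by $O(1)$, so its fluctuation is $O(\sqrt T)$ in every moment norm. The conditional fluctuation of $|\Pi\mathcal A\zeta|^2$ has the same bound. This follows from Whittle's (1960) inequalities, which bound the moment norms of centered linear and quadratic forms in independent centered variables by the Euclidean norm of their coefficients. Hence $\Delta\ge c$ except with negligible probability.

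Given $(\chi,\zeta)$, replacing $\eps$ by $\eps+sv$ only translates $V$. Let $F$ be the product of the factors $f$, so that $V$ has density $F^2$. By Plancherel's identity, $\|\partial_v^lF\|_2^2=E(v'\xi)^{2l}$, where the $\xi_s$ are independent and symmetric, with density proportional to the squared Fourier transform of $f$. This moment is $O(|v|^{2l})$. Leibniz's rule gives $\|\partial_v^lF^2\|_1=O(|v|^l)$. Therefore $s\mapsto Ee^{it'R(\eps+sv)}$ has $l$th derivative $O(1)$, uniformly in $t$.

Choose a smooth compactly supported $\varrho$ with integral 1 whose moments of orders $1,\dots,l-1$ vanish. With $h=T^{-\eta/2}$,
\begin{equation}
\varphi(t)=E\int\varrho(s)\exp\{i|t|P(hs)\}\,ds+O(h^l),\qquad P(s)=u'R(\eps+sv).\tag{B.4}
\end{equation}
Work on the event $\mathcal E\cap\{|v|\le T^\eta,\ \Delta\ge c\}$. The derivatives of $(J_j)$ and $(\hat\eps_t)$ in the direction $v$ have Euclidean norm $O(|v|)$, and hence $\ell^1$ norm $O(\sqrt T|v|)$. So $U(\eps+sv)$ is a polynomial in $s$ with coefficients $O(T^{C\eta})$. By (B.1), $P'(s)-\Delta$ is a polynomial of bounded degree with coefficients $O(\delta T^{C\eta})$. Integrating by parts $l$ times bounds the integral in (B.4) by $O\{(|t|h)^{-l}\}=O(T^{-l\eta/2})$. Since $l$ is arbitrary, Step 3 follows.

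\emph{Step 4: inversion.} Add an independent $N(0,T^{-6}I)$ vector to $R$. The indicator of a centered ball has a real, bounded Fourier transform. Thus (B.3) and Step 3 give the probability of the ball, within $O(\delta^4)$, as the integral over it of $\{1+q_2(\partial)+q_4(\partial)+q_6(\partial)\}$ applied to the standard normal density. Changing the radius by $\pm T^{-2}$ removes the added vector.

By rotational symmetry, $q_{2r}(\partial)$ may be replaced by $\ave(q_{2r})$ times the $r$th power of the Laplacian. For $r=1,2,3$, the integrals of these powers of the Laplacian of the normal density over $\{|z|^2\le x\}$ are $-2xG_k'(x)$ times
$$1,\qquad x-k-2,\qquad x^2-2(k+4)x+(k+2)(k+4).$$
This proves the lemma.
\end{proof}

\section*{Appendix C}
\noindent\textit{Proofs of Theorems 1 and 3.}

\medskip\noindent For a symmetric array $A$, let $A(t)=A(t,\dots,t)$. If it has three indices, let $A[t]$ be the vector $A(t,t,\cdot)$.

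\medskip\noindent\emph{Step 1: a regular square root.} Put $\ell_r=(-\tau)^{r-1}(r-1)!\sum_{j\le n}\psi_j^{\otimes r}$, and let $\ell_r^*$ be the same sum over $j\le n+2$. The $\ell^*_r$ are the derivatives at zero of the concave function $L(\lambda)=\tau^{-1}\sum\ln(1+\tau\lambda'\psi_j)$. Let $U$ contain all the basic sums that occur. By Lemmas 1 and 2, $z=(\ell_1^*,\dots,\ell_6^*)/T$ is a polynomial in $(\delta U,\delta^2)$ with $O(1)$ coefficients. Its value at the origin is a fixed point $z^0=(0,-I,A_3,\dots,A_6)$.

On $\mathcal E$, we have $|\ell_1^*|=O(T^{1/2+\eta})$ and $\max|\psi_j|=O(T^{C\eta})$. On the ball $|\lambda|\le\delta T^{2\eta}$, $L$ differs from its Taylor polynomial of degree six by $O(\delta^5T^{C\eta})$. Both functions are concave there, vanish at zero and are negative on the boundary. Therefore $W^*=T\Phi(z)+O(\delta^5T^{C\eta})$, where $\Phi(z)$ is the local maximum near zero of $2\sum_{r\le6}z_r(\lambda)/r!$.

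By the implicit function theorem, $\Phi$ is smooth near $z^0$. Both $\Phi$ and its gradient in $z_1$ vanish when $z_1=0$. Hence
$$\Phi(z)=z_1'H(z)z_1,\qquad H(z)=\int_0^1(1-s)(\partial_{z_1}^2\Phi)(sz_1,z_2,\dots,z_6)\,ds,\qquad H(z^0)=I .$$
Let $\delta R$ be the Taylor polynomial of degree five of $H(z)^{1/2}z_1$ in $(\delta U,\delta^2)$. Then $R$ is regular, and for small $\eta$,
\begin{equation}
W^*=|R|^2+o(T^{-2})\quad\text{on }\mathcal E.\tag{C.1}
\end{equation}
It remains to compute the quantities in Lemma 3. The terms of $R$ of order $\delta^3$ or smaller do not affect them. This follows from (B.2) and from the fact that odd moments of $U$ are $O(\delta)$.

\medskip\noindent\emph{Step 2: expansion in Versions I and II, with $a_1=a_2=0$.} Put $Y_r=\delta(\ell_r-E\ell_r)$, $E_2=E\ell_2+TI$ and $\tilde X=X+\delta\mu$. Maximizing the Taylor polynomial gives, through order $\delta^2$,
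\begin{equation}
\begin{split}
|R|^2={}&|\tilde X|^2+\delta\{Y_2(\tilde X)+\tfrac13A_3(\tilde X)\}\\
&+\delta^2\{E_2(X)+\tfrac13Y_3(X)+\tfrac1{12}A_4(X)+|Y_2X+\tfrac12A_3[X]|^2\}.
\end{split}\tag{C.2}
\end{equation}
The quadratic term of $R$ with $e=0$ is $P_{2,0}=\frac12Y_2X+\frac16A_3[X]$. The cubic term satisfies
\begin{equation}
2X'P_{3,0}=\tfrac13Y_3(X)+\tfrac1{12}A_4(X)+|Y_2X+\tfrac12A_3[X]|^2-|P_{2,0}|^2.\tag{C.3}
\end{equation}

In both versions, $\ell_2=-\sum w_jw_j'\{1+2H_1(y_j)+\tau H_2(y_j)\}$. Let $K_r=\delta^{2-r}\cum_r(X)$ and $\Gamma=\cov(Y_2,X)$. Also write $X_t=t'X$, $f=t'w$ and $\Xi(t)=\sum_{r\ge1}\hat f_r^2\widehat{(f^2)}_r$. From here on, moment identities hold up to $O(\delta^2)$. Lemma 2 gives
\begin{equation}
\begin{aligned}
&K_3=2M+\gamma^2N,\qquad\Gamma=-2M,\\
&K_4(t)=6\av{f^4}+12\kappa|t|^4+12\gamma^2\Xi(t)+\kappa^2\textstyle\sum_h(t'c_h)^4,\\
&\delta^{-1}\cum\{Y_2(t),X_t,X_t\}=-(4+4\tau)\av{f^4}-4\kappa|t|^4-2\gamma^2\Xi(t),\\
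&\var Y_2(t)=(4+4\tau^2)\av{f^4}+4\kappa|t|^4,\\
&A_3=\alpha_1M,\qquad A_4=\alpha_2\av{w^{\otimes4}},\qquad\cov(Y_3,X)=\alpha_3\av{w^{\otimes4}}.
\end{aligned}\tag{C.4}
\end{equation}
Here $(\alpha_1,\alpha_2,\alpha_3)$ is $(3,-18,9)$ in Version I and $(4,-54,18)$ in Version II. These values come from the moments of a standard exponential variable $y$. For Version I, $Ey^3=6$, $Ey^4=24$ and $\cov(y^3,y)=18$. For Version II, $E(y-1)^3=2$ and $E(y-1)^4=9$.

\medskip\noindent\emph{Step 3: the coefficients $B_2$ and $B_3$.} Let $p_2=t'P_{2,0}$, $p_3=t'P_{3,0}$, $\xi=\cov(U,X_t)$ and $\xi^*=\delta^{-1}\cum(U,X_t,X_t)$. Apart from the cumulants of $X_t$, the trees have row lengths $(2,1,1)$, $(2,1,1,1)$, $(2,2,1,1)$ or $(3,1,1,1)$. Counting them gives
\begin{align*}
C_3(t)&=K_3(t)+6p_2(\xi),\\
C_4(t)&=K_4(t)+12\nabla p_2(\xi)\cdot\xi^*+12\var\{\nabla p_2(\xi)\cdot U\}+24p_3(\xi).
\end{align*}
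At $U=\xi$, we have $X=t$ and $Y_2=\Gamma(t,\cdot,\cdot)$. Put $v=\frac12\Gamma[t]+\frac13A_3[t]$. Then $\nabla p_2(\xi)\cdot U=\frac12Y_2(t)+v'X$, and (C.3) gives
$$24p_3(\xi)=4\cov\{Y_3(t),X_t\}+A_4(t)+12v\cdot(\tfrac32\Gamma[t]+\tfrac23A_3[t]).$$
Collecting terms, we find $C_3(t)=D(t)$ and $C_4(t)=D_4(t)+12v\cdot D[t]$, where
\begin{equation}
\begin{aligned}
D&=K_3+3\Gamma+A_3,\\
D_4(t)&=K_4(t)+6\delta^{-1}\cum\{Y_2(t),X_t,X_t\}+3\var Y_2(t)\\
&\qquad+4\cov\{Y_3(t),X_t\}+A_4(t).
\end{aligned}\tag{C.5}
\end{equation}
By (C.4), this $D$ is the array defined in Section 3, and the terms in $\kappa|t|^4$ and $\Xi(t)$ cancel from $D_4$. Also $\nu=\mu+\frac12\tr\Gamma+\frac16\tr A_3$. Thus
\begin{align*}
\text{I: }&\ \nu=\mu-\tfrac12\tr M,&C_4(t)&=\kappa^2\textstyle\sum_h(t'c_h)^4+3\av{f^4};\\
\text{II: }&\ \nu=\mu-\tfrac13\tr M,&C_4(t)&=\kappa^2\textstyle\sum_h(t'c_h)^4+4M[t]\cdot D[t].
\end{align*}
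The stated $B_2$ and $B_3$ now follow from the spherical averages
\begin{gather*}
\ave(t'c)^4=\frac{3|c|^4}{k(k+2)},\qquad\ave\{(\nu't)D(t)\}=\frac{3\nu\cdot\tr D}{k(k+2)},\\
\ave(M[t]\cdot D[t])=\frac{\tr M\cdot\tr D+2M\cdot D}{k(k+2)},\qquad\ave D(t)^2=\frac{9|\tr D|^2+6|D|^2}{k(k+2)(k+4)} .
\end{gather*}

\noindent\emph{Step 4: the coefficient $B_1$.} Take expectations in (C.2). We have $E|\tilde X|^2+\delta^2\tr E_2=k+\delta^2\Lambda$, and $\mu$ and $\Lambda$ are $O(1)$ by Lemma 2. Fourth moments of $U$ may be evaluated as for a Gaussian vector. With $\Theta=\Gamma+\frac12A_3$, this gives
\begin{align*}
kB_1={}&\Lambda+\mu\cdot(2\tr\Gamma+\tr A_3)+\delta^{-1}\sum_{i,j}\cum(Y_{2,ij},X_i,X_j)+\tfrac13A_3\cdot K_3\\
&+(\alpha_3+\tfrac14\alpha_2)Q+E|Y_2|^2-|\Gamma|^2+|\tr\Theta|^2+2|\Theta|^2 .
\end{align*}
By Lemma 2, the cumulant term equals $-(4+4\tau)Q-4k\kappa-2\gamma^2\Xi$, and $E|Y_2|^2=(4+4\tau^2)Q+4k\kappa$. Also $\Theta=-M/2$ in Version I and $\Theta=0$ in Version II. Substitution gives the stated $B_1$.

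\medskip\noindent\emph{Step 5: Version III.} Put $Y_0=\sqrt T(\bar y-E\bar y)$ and $Y_1=\delta\sum w_jw_j'(y_j-Ey_j)$. Relative to Version II, the leading changes in $\delta\ell_1$, $\ell_2/T$ and $\ell_3/T$ are $-\delta^2Y_0\sum w_j$, $\delta^2(2Y_0Y_1-Y_0^2I)$ and $-6\delta Y_0M$. Here $\sum w_j=O(1)$. Up to order $\delta^3$, $R$ therefore changes by
$$\delta^2Y_0\big\{Y_1X-\tfrac12Y_0X-M[X]-\textstyle\sum w_j\big\}.$$
Lemma 2 gives $\cov(Y_0,X)=0$, $EY_0Y_1=(2+\kappa)I$ and $EY_0^2=2+\kappa$. The first identity shows that $p_3(\xi)$ is unchanged, and so are $\nu$, $C_3$ and $C_4$. The other two show that $E|R|^2$ increases by $\delta^2k(2+\kappa)$.

\medskip\noindent\emph{Step 6: the pseudo-observations.} They multiply $\ell_1$ by $1-a/n$. For $r\ge2$, they change $\ell_r/T$ only at order $\delta^4$ or smaller. Since $T/n=2+O(\delta^2)$, $R$ changes by $-2a\delta^2X$ up to order $\delta^3$. This replaces $B_1$ by $B_1-4a$ and leaves $\nu$, $C_3$ and $C_4$ unchanged. Lemma 3 and (C.1) now prove Theorem 1.

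Under (L), Theorem 3 is a special case of Theorem 1. Under (S), (3.1) and Appendix A show that $B(x)$ is a polynomial in $(\gamma,\kappa)$ with bounded coefficients. When $J_j=J_j^0$, the residuals are the centered $\eps_t$. By Lemma 1(ii), the second, third and fourth sample moments of the residuals therefore have means $1$, $\gamma$ and $\kappa+3$, up to $O(\delta^2)$. Include the three residual sums in $U$. Then the total level in (5.1) is a smooth function of $(\delta U,\delta^2)$ near the origin, with bounded derivatives and value $B(x)/4$ there. Step 1 applies with this smooth function in place of a constant. The resulting regular $R$ differs from that for the nonrandom level $a=B(x)/4$ only in terms of order $\delta^3$ or smaller. Hence (3.2) holds with $4a=B(x)$, which proves Theorem 3. \qed

\begin{thebibliography}{99}
\bibitem{BC} \textsc{Bally, V.} \& \textsc{Caramellino, L.} (2016). Asymptotic development for the CLT in total variation distance. \textit{Bernoulli} \textbf{22}, 2442--2485.
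\bibitem{Br} \textsc{Brillinger, D. R.} (1981). \textit{Time Series: Data Analysis and Theory}. San Francisco: Holden-Day.
\bibitem{CCY14} \textsc{Chan, N. H., Chen, K.} \& \textsc{Yau, C. Y.} (2014). On the Bartlett correction of empirical likelihood for Gaussian long-memory time series. \textit{Electronic Journal of Statistics} \textbf{8}, 1460--1490.
\bibitem{CL} \textsc{Chan, N. H.} \& \textsc{Liu, L.} (2010). Bartlett correctability of empirical likelihood in time series. \textit{Journal of the Japan Statistical Society} \textbf{40}, 221--238.
\bibitem{CVA} \textsc{Chen, J., Variyath, A. M.} \& \textsc{Abraham, B.} (2008). Adjusted empirical likelihood and its properties. \textit{Journal of Computational and Graphical Statistics} \textbf{17}, 426--443.
\bibitem{CCY16} \textsc{Chen, K., Chan, N. H.} \& \textsc{Yau, C. Y.} (2016). Bartlett correction of empirical likelihood for non-Gaussian short-memory time series. \textit{Journal of Time Series Analysis} \textbf{37}, 624--649.
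\bibitem{CCY20} \textsc{Chen, K., Chan, N. H.} \& \textsc{Yau, C. Y.} (2020). Bartlett correction of frequency domain empirical likelihood for time series with unknown innovation variance. \textit{Annals of the Institute of Statistical Mathematics} \textbf{72}, 1159--1173.
\bibitem{CF} \textsc{Cordeiro, G. M.} \& \textsc{Ferrari, S. L. P.} (1991). A modified score test statistic having chi-squared distribution to order $n^{-1}$. \textit{Biometrika} \textbf{78}, 573--582.
\bibitem{DJ} \textsc{Dahlhaus, R.} \& \textsc{Janas, D.} (1996). A frequency domain bootstrap for ratio statistics in time series analysis. \textit{The Annals of Statistics} \textbf{24}, 1934--1963.
\bibitem{DHR} \textsc{DiCiccio, T., Hall, P.} \& \textsc{Romano, J.} (1991). Empirical likelihood is Bartlett-correctable. \textit{The Annals of Statistics} \textbf{19}, 1053--1061.
\bibitem{Fay} \textsc{Fa\"y, G.} (2008). Moment bounds for non-linear functionals of the periodogram. arXiv:0807.5096.
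\bibitem{JM} \textsc{James, G. S.} \& \textsc{Mayne, A. J.} (1962). Cumulants of functions of random variables. \textit{Sankhy\=a A} \textbf{24}, 47--54.
\bibitem{Ja} \textsc{Janas, D.} (1994). Edgeworth expansions for spectral mean estimates with applications to Whittle estimates. \textit{Annals of the Institute of Statistical Mathematics} \textbf{46}, 667--682.
\bibitem{LC} \textsc{Liu, Y.} \& \textsc{Chen, J.} (2010). Adjusted empirical likelihood with high-order precision. \textit{The Annals of Statistics} \textbf{38}, 1341--1362.
\bibitem{Mo} \textsc{Monti, A. C.} (1997). Empirical likelihood confidence regions in time series models. \textit{Biometrika} \textbf{84}, 395--405.
\bibitem{My} \textsc{Mykland, P. A.} (1995). Dual likelihood. \textit{The Annals of Statistics} \textbf{23}, 396--421.
\bibitem{NL} \textsc{Nordman, D. J.} \& \textsc{Lahiri, S. N.} (2006). A frequency domain empirical likelihood for short- and long-range dependence. \textit{The Annals of Statistics} \textbf{34}, 3019--3050.
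\bibitem{Ow} \textsc{Owen, A. B.} (1988). Empirical likelihood ratio confidence intervals for a single functional. \textit{Biometrika} \textbf{75}, 237--249.
\bibitem{PNG} \textsc{Piyadi Gamage, R. D., Ning, W.} \& \textsc{Gupta, A. K.} (2016). Adjusted empirical likelihood for time series models. arXiv:1602.09128.
\bibitem{SS} \textsc{Saulis, L.} \& \textsc{Statulevi\v cius, V. A.} (1991). \textit{Limit Theorems for Large Deviations}. Dordrecht: Kluwer.
\bibitem{Wh} \textsc{Whittle, P.} (1960). Bounds for the moments of linear and quadratic forms in independent variables. \textit{Theory of Probability and Its Applications} \textbf{5}, 302--305.
\end{thebibliography}

\end{document}
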